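# Limits on Learning Subsidiary Causes and Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chalupka, Perona and Eberhardt (2016) find the higher levels of a cause-effect system by trying every partition of its effect. We ask how far this procedure can be improved. First, levels obey no structural law: any family of non-trivial partitions of $m$ cause states is exactly the family of non-constant subsidiary causes of some system. In the worst case this takes $\sqrt{\mathrm{Bell}(m)}$ effect states, up to a factor polynomial in $m$. Second, unless P = NP, no polynomial-time method reduces worst-case ambiguity appreciably below that of naive binning, even if an exact binary level exists. Third, deciding whether a level of a given size exists takes essentially as long as the exhaustive search, unless satisfiability with unbounded clause width admits an exponential speed-up. One case is tractable. If the probability table is connected and has no proportional columns, its finest decomposition into independently manipulable mechanisms is unique and computable in polynomial time.

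## 1 INTRODUCTION

A neuroscientist or a climate scientist rarely wants every causal detail of a system. She wants a few coarse variables on which interventions still have a definite meaning. Chalupka et al. (2016) formalize this in two steps. They first compress micro-level data without loss into a fundamental cause and effect. They then look for coarser *subsidiary* variables, and treat non-interacting ones as evidence of separate mechanisms.

Their Algorithm 2 performs the second step by inspecting all $\mathrm{Bell}(n)=n^{(1-o(1))n}$ partitions of the $n$ effect states. One might hope that levels form a hierarchy that can be climbed, or at least that coarse levels with strong effects are easy to detect. We make three contributions.

1. We construct systems with any prescribed family of subsidiary causes, and show that the construction has nearly optimal size. This result is unconditional.
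2. We prove that coarse levels are NP-hard to find, even approximately. We also show that the exponent of exhaustive search is optimal for two basic questions about levels, unless general CNF satisfiability can be solved exponentially faster than by brute force.
3. We give a polynomial-time algorithm and a uniqueness theorem for complete decompositions into independently manipulable mechanisms. These hold under two conditions on the table, and we show what fails without each.

Proofs are in the Supplementary Material. Logarithms are to base 2.

### 1.1 A Motivating Example: Six Causes in One Table

In the simulation of Chalupka et al., a horizontal bar triggers a neural pulse with probability 0.8. A vertical bar independently triggers a rhythm with probability 0.8.

| stimulus | neither | pulse only | rhythm only | both |
|---|---|---|---|---|
| no bar | 1 | 0 | 0 | 0 |
| h-bar | .2 | .8 | 0 | 0 |
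| v-bar | .2 | 0 | .8 | 0 |
| both bars | .04 | .16 | .16 | .64 |

The presence of each bar is a subsidiary cause, but there are four others, one for each column. For instance, the first column depends only on the number of bars. The two mechanisms thus sit in a larger family of levels. We will see that such mechanisms are easy to recover, while the larger family can be arbitrary.

## 2 TABLES AND THEIR LEVELS

A *table* is an $m\times n$ stochastic matrix $P$ with distinct rows and no zero column. Its entries are $P(e\mid c)=P(E=e\mid \mathrm{do}(C=c))$. We write $\Omega$ for its set of columns, and call subsets of $\Omega$ *events*.

Every table describes the fundamental cause and effect of some multi-level system. To see this, take the rows as inputs and split column $e$ into $s_e$ equally likely micro-states. Choose the $s_e$ so that the vectors $P(e\mid\cdot)/s_e$ are distinct.

**Definition 1 (Level).** For a partition $\sigma$ of $\Omega$, the *image* of a row $c$ is $(P(B\mid c))_{B\in\sigma}$. Let $\pi(\sigma)$ be the partition that groups rows with equal images. Call a partition *non-trivial* if it has at least two cells and some cell is not a singleton. If $\pi(\sigma)$ is non-trivial, then $(\pi(\sigma),\sigma)$ is a *level*, with *cause* $\pi(\sigma)$ and *effect* $\sigma$.

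Levels are exactly the subsidiary pairs of Chalupka et al. whose cause is not constant.

**Theorem 2 (Universality).** *Let $m\ge3$ and $f\ge1$.*

1. *For every family $\mathcal F$ of $f$ non-trivial partitions of $\{1,\dots,m\}$, there is a strictly positive rational table with $m$ rows and $O(\sqrt f\,m\log m)$ columns whose levels have exactly the members of $\mathcal F$ as causes. Every level has a binary effect, whose probability differs by at least $1/(4m)$ between any two cause states.*
2. *If $f\le(\mathrm{Bell}(m)-2)/2$, some family of size $f$ requires at least $\sqrt{f/m}-\log m$ columns, even with real entries.*

Knowing the status of every other non-trivial partition therefore never settles whether a given one is a subsidiary cause.

Moreover, every finite partial order occurs as the refinement order of a system's causes. Take its elements and two extra states $*,*'$ as rows. Represent $x$ by the partition whose only non-singleton cell is $\{*\}\cup\{y:y\le x\}$.

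## 3 LEARNING THE LEVELS

We give the learner the exact rational table, of encoding length $|P|$. The limits below therefore persist however many experiments are run.

### 3.1 Coarse and Approximate Levels

In Theorem 2, partitions outside $\mathcal F$ may fail to be causes by tiny margins. The next result shows that tolerating error does not make the search easy.

**Definition 3 (Range, Ambiguity).** The *range* of an event $B$ is $R(B)=\max_cP(B\mid c)-\min_cP(B\mid c)$. The *ambiguity* for $B$ of a partition of the rows is the largest value of $|P(B\mid c)-P(B\mid c')|$ with $c,c'$ in one cell.

For any event of any table, sorting the probabilities into $l$ equal bins achieves ambiguity at most $R(B)/l$.

**Theorem 4 (Optimality of Binning).** *Fix $0<\delta<1$. It is NP-hard to distinguish the following two kinds of table.*

- *Yes: there is a level with a binary cause and a binary effect, the effect having probabilities $1/4$ and $1/2$.*
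- *No: every event $B\ne\emptyset,\Omega$ has $R(B)\ge1/4$, and every partition of the rows into $l$ cells has ambiguity at least $R(B)(1/l-m^{\delta-1})$ for $B$.*

*It is also NP-hard to distinguish tables with two non-interacting levels of the Yes kind from tables in which every level has at least $m^{(1-\delta)/2}$ cause states.*

Unless P = NP, then, a system can contain two variables as simple as the bars of our example without any efficient method being able to detect them.

### 3.2 The Cost of Exhaustive Search

Algorithm 2 can have a huge output, as the identity table shows. A meaningful lower bound should concern questions with short answers, so we consider two.

- SIZE: given $P,k,l$, is there a level with exactly $k$ effect states and at most $l$ cause states?
- RECOGNITION: given $P$ and $\pi$, is $\pi$ the cause of a level?

Exhaustive search answers both in time $\mathrm{Bell}(n)|P|^{O(1)}$, and SIZE in time $k^n|P|^{O(1)}$.

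**Theorem 5 (Cost of Search).**

1. *Both problems can be solved in time $3^nS\,|P|^{O(1)}$, where $S$ is the number of distinct partitions $\pi(\sigma)$.*
2. *Fix $0<\varepsilon<1$. Suppose that either problem can be solved in time $\mathrm{Bell}(n)^{1-\varepsilon}|P|^{O(1)}$, or that SIZE can be solved in time $k^{(1-\varepsilon)n}|P|^{O(1)}$ for one fixed $k\ge2$. Then satisfiability of CNF formulas with $N$ variables and at most $2^{\sqrt N}$ clauses, of any width, can be decided in time $2^{(1-\varepsilon+o(1))N}$.*
3. *If either problem can be solved in time $n^{o(n)}$ on tables with $|P|\le n^6$, then $\nu\times\nu$ CLIQUE can be solved in time $\nu^{o(\nu)}$.*

In $\nu\times\nu$ CLIQUE a graph has $\nu$ groups of $\nu$ vertices, and one seeks a clique meeting every group.

Part 1 improves on exhaustive search when a system has few subsidiary causes. Part 2 shows that any saving in the worst-case exponent transfers in full to satisfiability. Its tables have superpolynomially many rows, though only quasi-polynomially many for formulas of polynomial size.

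We avoid the Exponential Time Hypothesis and its bounded-width strong form, because a refutation was announced in 2026 (see Brunner et al., 2026). To our knowledge the new algorithms yield neither conclusion above. Molter (2026) discusses the case of $\nu\times\nu$ CLIQUE.

## 4 NON-INTERACTING MECHANISMS

The two bars do more than fail to interact. They can be set independently, and together they account for the whole table.

**Definition 6 (Factorization).** A *factorization* identifies the rows with $C^1\times\dots\times C^t$ and the columns with $E^1\times\dots\times E^t$, so that $P$ is the Kronecker product $P_1\otimes\dots\otimes P_t$ of tables with at least two rows each. A table is *connected* if the bipartite graph of its positive entries is connected. It is *reduced* if no two columns are proportional.

For $t\ge2$ the factors are non-interacting levels. The table of Section 1.1 is connected and reduced.

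**Theorem 7 (Unique Mechanisms).**

1. *A connected, reduced table with at least two rows has a factorization from which every other arises by grouping factors and relabelling states. It can be computed in polynomial time.*
2. *There is a strictly positive, non-reduced $8\times50$ table, with rows indexed by three binary causes, that factors both as $\{C^1C^2,\,C^3\}$ and as $\{C^1,\,C^2C^3\}$. Neither factorization can be refined.*
3. *For reduced tables that need not be connected, deciding whether a factorization with $t\ge2$ exists is at least as hard as graph isomorphism.*

In part 2, the table does not determine which mechanism $C^2$ belongs to. Such tables arise because the fundamental effect merges micro-states only when their probabilities are equal. Merging those with proportional probabilities loses no information about the cause, and it restores uniqueness for connected tables.

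## 5 DISCUSSION AND CONCLUSION

For connected, reduced tables, complete factorizations can be found without exhaustive search. The general search for levels has no comparable shortcut, subject to the complexity assumptions above. These are worst-case results. We have not treated complete decompositions whose causes cannot be set independently.

The closest earlier work is Chalupka et al. (2016), who note the cost of their algorithm without proving a lower bound. A subsidiary effect is an ancillary statistic within each cause state, and Basu (1959) showed that maximal ancillaries need not be unique. Theorem 2 extends that lack of order to arbitrary families. In contrast, the coarsenings of a causal DAG form a lattice (see Madaleno et al., 2026). Jansma and Hoel (2025) design Markov chains with chosen emergent scales under a different, information-theoretic criterion. Kiefer and Tang (2021) prove NP-completeness for minimizing approximate quotients of labelled Markov chains.

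Our proofs adapt several known ideas:

- The count in Theorem 2 is the linear case of the zero-pattern method (Rónyai et al., 2001).
- Theorem 5 merges letters while keeping words apart, as in alphabet indexing (Shimozono and Miyano, 1995). It also uses width reduction (Schuler, 2005), variable grouping (Lokshtanov et al., 2018) and the guessing of class sizes (Cygan et al., 2017).
- Theorem 7 uses a weighted version of the Cartesian skeleton (Feigenbaum and Schäffer, 1992). Its example builds on the polynomial identity of Nakayama and Hashimoto (1950). Its third part follows the disjoint-union argument for graph products (see Calderoni et al., 2021).

## 6 SUPPLEMENTARY MATERIAL: THE UNIVERSALITY THEOREM

*Proof of part 1.* We (i) encode $\mathcal F$ by linear equations in bits, (ii) pack the equations into one linear form, and (iii) use that form to exclude all unwanted events.

(i) Put $q=\lceil\sqrt f\rceil$, $d=\lceil\log m\rceil$ and $D=2^d-1<2m$. Arrange $\mathcal F$ in a $q\times q$ array $(\pi_{ij})$, allowing repetitions. Give the cells of each $\pi_{ij}$ distinct labels in $\{0,\dots,D\}$. For $0\le h<d$, let $F_{ch}(i,j)$ be bit $h$ of the label of the cell containing $c$. Consider the following equations in $0/1$ unknowns, for all $c,h,i$:

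$$\sum_i\alpha_i=\sum_j\beta_j=1,\qquad \alpha_i+\sum_jF_{ch}(i,j)\beta_j=2v_{chi}+v'_{chi},\qquad z_{ch}=\sum_iv_{chi}.$$

The first equations select a pair $(i,j)$. The second make $v_{chi}$ the conjunction of the two bits on the left. So each pair $(i,j)$ gives exactly one solution, and in it $\lambda_c=\sum_h2^hz_{ch}$ is the label of $c$ in $\pi_{ij}$. Write the system as $Ay=a$ with $y\in\{0,1\}^s$, where $s=2q+md(2q+1)$.

(ii) Take $n=2s+2$ columns, and write the indicator of an event as $x=(y,y',t,b)$, where $t$ and $b$ are single bits. Let $g_0,g_1,\dots$ list the coordinates of

$$y+y'-(t+b)\mathbf 1\qquad\text{and}\qquad Ay-ta-b(A\mathbf 1-a).$$

These integer linear forms vanish on the all-ones vector. Their common $0/1$ zeros are:

- $\emptyset$, when $t=b=0$, and $\Omega$, when $t=b=1$;
- the *solution events* $(y,\mathbf 1-y,1,0)$ with $Ay=a$;
- the complements of solution events.

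Choose an integer $W>\max_{j,x}|g_j(x)|$, with $x$ ranging over events, and put $G=\sum_jW^jg_j$. Reducing repeatedly modulo $W$ shows that $G(x)=0$ exactly when all $g_j(x)=0$.

(iii) Choose a rational $\kappa>0$ with $\kappa m\max_x|G(x)|<\min\{1/(2D),1/(2n)\}$. For an event $B$ with indicator $x$, set

$$P(B\mid c)=\frac{\lambda_c(y)}{2D}+\frac{|B|}{2n}+\kappa\,c\,G(x).$$

This is linear in $x$, positive on singletons and equal to 1 on $\Omega$.

Suppose $G(x)\ne0$. Then two different rows differ on $B$ by a multiple of $1/(2D)$ plus a non-zero number of absolute value less than $1/(2D)$. Hence $B$ separates all rows. Singletons have $G\ne0$, so the rows are distinct.

Every cell of the effect of a level must therefore be a zero of $G$ other than $\emptyset$ and $\Omega$. Each such cell contains exactly one of the last two columns. So the effect consists of a solution event and its complement. Conversely, the solution event of $(i,j)$ induces $\pi_{ij}$, with gaps of at least $1/(2D)>1/(4m)$. ∎

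*Proof of part 2.* Suppose $n$ columns suffice for every family of size $f$. Pad the tables with zero columns to width $n$, which does not change the set of partitions $\pi(\sigma)$.

That set is determined by which of the $H=\binom m22^n$ linear forms $P(B\mid c)-P(B\mid c')$ vanish at $P\in\mathbb R^{mn}$. The vanishing forms are exactly those in the span of some $mn$ or fewer of them. The number of realizable families is thus at most

$$(H+1)^{mn}\le2^{mn(n+2\log m)}\le2^{m(n+\log m)^2}.$$

There are at least $\binom{2f}f\ge2^f$ families, so $f\le m(n+\log m)^2$. ∎

## 7 SUPPLEMENTARY MATERIAL: THE OPTIMALITY OF BINNING

*Proof of Theorem 4.* Given $M$ distinct three-element sets of variables, it is NP-complete to decide whether some set of variables meets each in exactly one element (Schaefer, 1978). We may assume that every variable occurs in a triple.

Let $\Omega$ consist of the variables and two further states $\top,\bot$. Write $\mathbf e_z$ for the point mass at $z$. Let $u=(\mathbf e_\top+2\mathbf e_\bot)/3$, and let $u_T$ be uniform on the triple $T$. With $L=(4M)^{\lceil1/\delta\rceil}$, take the rows

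$$p_{z,T,t}=\tfrac14\mathbf e_z+\tfrac34\big[(1-t/L)u+(t/L)u_T\big],\qquad z\in\{\top,\bot\},\quad t=0,\dots,L,$$

removing duplicates at $t=0$. Then $m=2ML+2\le L^{1+\delta}$, so $L\ge m^{1-\delta}$.

Call $B$ *balanced* if $u_T(B)=u(B)$ for all $T$. According as $u(B)$ is $0,\frac13,\frac23$ or $1$, a balanced event is $\emptyset$, a solution together with $\top$, the complement of such an event, or $\Omega$.

If a solution exists, its event has probability $1/2$ when $z=\top$ and $1/4$ when $z=\bot$. This is the Yes case.

Otherwise every $B\ne\emptyset,\Omega$ is unbalanced. The numbers $(1-t/L)u(B)+(t/L)u_T(B)$ form progressions that all start at $u(B)$. Their union $Y$ has diameter $\Delta\ge1/3$, and its consecutive elements are at most $\Delta/L$ apart.

The values $P(B\mid c)$ form one translate of $\frac34Y$, or two translates offset by $\frac14\le\frac34\Delta$. Hence $R=R(B)\ge\frac34\Delta\ge\frac14$, and consecutive values are at most $R/L$ apart.

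Consider $l$ cells with ambiguity $a$. The intervals spanned by their values cover the whole range, apart from at most $l-1$ gaps between consecutive values. So $R\le la+(l-1)R/L$, which gives $a\ge R(1/l-1/L)$. This is the No case.

For the last assertion we use $P\otimes P$. In the Yes case, the two coordinates supply non-interacting levels.

In the No case, suppose that an event $X\subseteq\Omega^2$ has at most $L$ distinct probabilities. For each row $p$ of $P$, the affine function $t\mapsto(p_{z,T,t}\otimes p)(X)$ repeats a value and so is constant. Thus

$$(u_T\otimes p)(X)=(u\otimes p)(X).$$

By linearity this holds for all $p$ in the span of the rows, which contains $\mathbf e_\top$, $\mathbf e_\bot$ and every $u_{T'}$.

The slices of $X$ along $\Omega\times\{\top\}$ and $\Omega\times\{\bot\}$ are therefore balanced, and hence empty or full. By symmetry, so are those along $\{\top\}\times\Omega$ and $\{\bot\}\times\Omega$. These lines cross, so all four slices are empty or all are full. After complementing $X$ if necessary, all are empty. Then $(u_T\otimes u_{T'})(X)=(u\otimes u_{T'})(X)=0$ for all $T,T'$, so $X=\emptyset$.

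Every level of $P\otimes P$ thus has more than $L\ge(m^2)^{(1-\delta)/2}$ cause states. ∎

## 8 SUPPLEMENTARY MATERIAL: THE COST OF SEARCH

*Proof of Theorem 5, part 1.* For each $X\subseteq\Omega$, store the pairs $(\pi,j)$ such that some partition of $X$ into $j$ events induces $\pi$ on the rows. Adding $\Omega\setminus X$ as a further event does not change $\pi$. So at most $(n+1)S$ pairs are stored for each $X$.

To compute them, choose a non-empty $B\subseteq X$ and a pair stored for $X\setminus B$. Refine its partition by the values $P(B\mid c)$ and increase its count by one. There are at most $3^n$ choices of $(B,X)$, and the pairs stored for $\Omega$ answer both problems. ∎

The lower bounds use a reduction that spends only one column per variable.

**Lemma 8 (Constraints as Levels).** *Consider $\nu\ge1$ variables with values in $[k]=\{1,\dots,k\}$, $k\ge2$, and $M\ge1$ constraints. Constraint $j$ requires an $r$-tuple $s_j$ of variables to take its value in $R_j\subseteq[k]^r$. Put $n=\nu+k$. For either problem one can build $\binom{n-1}{k-1}$ instances with $n$ columns, each in time polynomial in $n$, $M$ and $k^r$, such that the constraints are satisfiable exactly when some instance has answer yes. The SIZE instances ask for $k$ effect states.*

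*Proof.* Let $\Omega$ consist of the variables and $k$ *anchors* $1,\dots,k$. Assignments correspond to partitions of $\Omega$ with exactly one anchor in each cell. We build one instance for each list of positive integers $n_1,\dots,n_k$ with sum $n$, using two kinds of row.

*Word rows.* Choose distinct *tags* $\tau_0,\dots,\tau_M$. These are words of length $1+\lceil\log_k(M+1)\rceil$ over the anchors, all beginning with 1. Each of our words is a tag followed by $r$ letters. A word $\omega$ of length $q$ gives the row

$$p_\omega=\frac1{2^q-1}\sum_{i=1}^q2^{q-i}\,\mathbf e_{\omega_i}.$$

*Gate rows.* Let $u$ be uniform on $\Omega$ and let $u'=\sum_i(n_i/n)\mathbf e_i$. For $0\le\theta\le1$, put

$$\gamma_\theta=\tfrac12\mathbf e_2+\tfrac12\big((1-\theta)u+\theta u'\big).$$

Three facts hold for any partition $\sigma$.

(a) Two word rows have the same image exactly when their letters lie in the same cells, position by position. This follows from the uniqueness of binary expansions.

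(b) The gate images are all equal if $u$ and $u'$ have the same image, and all distinct otherwise. Equality forces every cell to contain an anchor. It holds whenever $\sigma$ is an assignment with cell sizes $n_1,\dots,n_k$.

(c) If $\sigma$ separates anchors 1 and 2, no word row has the image of a gate row. Indeed, the former gives anchor 1 more than half its mass, and the latter gives anchor 2 at least half.

Applied to the partition into singletons, these facts show that the rows below are distinct. The row $\gamma_0$ has full support, so no column is zero.

For RECOGNITION, take $\gamma_0,\gamma_1$ and the words

$$\tau_js_j,\qquad \tau_jy\ \ (y\in[k]^r\setminus R_j),\qquad \tau_0\,i\cdots i\ \ (i\in[k]),$$

for $1\le j\le M$. Let $\pi$ merge the two gates and nothing else.

If $\pi(\sigma)=\pi$, the last family of words forces the anchors into different cells. By (b), $\sigma$ is then an assignment, and by (a) it satisfies every constraint. Conversely, (a)–(c) show that a satisfying assignment with cell sizes $n_i$ induces $\pi$.

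For SIZE, put $l=1+\sum_j|R_j|$. Take the $l+1$ gates $\gamma_{t/l}$, $t=0,\dots,l$, together with the words $\tau_js_j$ and $\tau_jy$ for $y\in R_j$.

A level with at most $l$ cause states merges two gates. If it also has exactly $k$ effect states, it is an assignment by (b). By (a) and (c), an assignment that merges the gates has $l$ cause states plus one for each violated constraint. So a level of the required size gives a satisfying assignment. Conversely, a satisfying assignment gives such a level in the instance that matches its cell sizes. ∎

*Proof of Theorem 5, part 2.* Take a formula with $M\le2^{\sqrt N}$ clauses, none of which repeats a variable. Put $w=\lceil\log(M+1)\log N\rceil$.

Process the clauses in order. When the current clause has more than $w$ literals, branch in two ways: truncate it to its first $w$ literals, or set those literals to false and simplify. In the second branch, continue with the same clause. The formula is satisfiable exactly when some leaf is, and all leaves have width at most $w$.

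Along any path the second branch is taken at most $N/w$ times. The list of clauses at which this happens determines the leaf. Hence there are at most $(M+1)^{N/w}\le2^{N/\log N}$ leaves. Those with no clauses or with an empty clause are decided directly.

For any other leaf, divide the Boolean variables into groups of at most $b=\lfloor g\log k\rfloor$, with $g$ and $k$ as below. Encode each group by $g$ variables over $[k]$, through a surjection $[k]^g\to\{0,1\}^b$. This gives $\nu=g\lceil N/b\rceil$ variables. Each clause becomes a constraint of arity $r=gw$, after padding its tuple with repetitions. Now apply Lemma 8.

- For the Bell bound, take $g=1$ and $k=\lceil N/\log^2N\rceil$. Then $n=(1+o(1))N/\log N$, so $\mathrm{Bell}(n)\le n^n=2^{(1+o(1))N}$. There are at most $2^n=2^{o(N)}$ instances per leaf.
- For fixed $k$, take $g=\lceil\log N\rceil$. Then $k^n=2^{(1+o(1))N}$, and there are at most $n^k$ instances per leaf.

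In both cases $|P|=2^{O(\log(M+1)\log^2N)}=2^{o(N)}$. The total running time is $2^{(1-\varepsilon+o(1))N}$. ∎

*Proof of Theorem 5, part 3.* An instance of $\nu\times\nu$ CLIQUE consists of $\binom\nu2$ constraints with $k=\nu$ and $r=2$. Lemma 8 gives at most $4^\nu$ instances. Each has $n=2\nu$ columns, $O(n^4)$ rows and entries of $O(\log n)$ bits. ∎

## 9 SUPPLEMENTARY MATERIAL: UNIQUE MECHANISMS

We use the following form of the Sabidussi–Vizing theorem (Hammack et al., 2011, Chapter 6). A finite connected graph is a Cartesian product of prime graphs, and every Cartesian decomposition of it arises by grouping the prime coordinates. These coordinates can be computed in polynomial time (Feigenbaum et al., 1985).

*Proof of Theorem 7, part 1.* Let $X$ be a non-negative matrix with non-zero, pairwise non-proportional rows. Put

$$\rho(a,b)=\frac{\langle X_a,X_b\rangle^2}{\langle X_a,X_a\rangle\langle X_b,X_b\rangle}\in[0,1],$$

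so that $\rho(a,b)=1$ only when $a=b$. Define a graph $\Gamma(X)$ on the rows. Distinct $a,b$ are adjacent if $\rho(a,b)>0$ and $\rho(a,c)\rho(c,b)<\rho(a,b)$ for all $c\notin\{a,b\}$.

If distinct $a,b$ with $\rho(a,b)>0$ are not adjacent, some $c$ has both $\rho(a,c)$ and $\rho(c,b)$ larger than $\rho(a,b)$. Downward induction on $\rho$ shows that a path joins $a$ to $b$. Since $P$ is connected and reduced, $\Gamma(P)$ and $\Gamma(P^{\mathsf T})$ are defined and connected.

If $X=X_1\otimes X_2$, then $\rho=\rho_1\rho_2$. We claim that $\Gamma(X)$ is the Cartesian product of $\Gamma(X_1)$ and $\Gamma(X_2)$. Rows that differ in both coordinates are not adjacent, because $c=(a_1,b_2)$ gives equality. Now let $a_2=b_2$, $a_1\ne b_1$ and $\rho(a,b)>0$, and take $c\notin\{a,b\}$.

- If $c_1\in\{a_1,b_1\}$, then $\rho(a,c)\rho(c,b)=\rho(a,b)\rho_2(a_2,c_2)^2<\rho(a,b)$.
- Otherwise the product is largest at $c_2=a_2$, where it equals $\rho_1(a_1,c_1)\rho_1(c_1,b_1)$.

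So $a,b$ are adjacent exactly when $a_1,b_1$ are, which proves the claim.

Compute the prime coordinates of $\Gamma(P)$ and $\Gamma(P^{\mathsf T})$. There are at most $\log(mn)$ in total, and we regard $P$ as a function of them. Say that a set $U$ of coordinates *splits* if $P$ is a function of $U$ times a function of its complement. By the claim and the cited theorem, each factor of any factorization corresponds to a splitting set.

Fix a position $o$ with $P(o)>0$ and put $\varphi=P/P(o)$. Let $x_U$ agree with $x$ on $U$ and with $o$ elsewhere. Then $U$ splits exactly when $\varphi(x)=\varphi(x_U)\varphi(x_{U^c})$ for all $x$. If $U$ and $V$ split, then

$$\varphi(x)=\varphi(x_{U\cap V})\,\varphi(x_{U\setminus V})\,\varphi(x_{U^c}),$$

so $U\cap V$ splits. The splitting sets therefore form a Boolean algebra, and $P$ is a product of non-negative matrices, one for each atom.

Since the rows of $P$ sum to one, each of these matrices has constant row sums and can be scaled to be stochastic. An atom with no row coordinate would give proportional columns of $P$. An atom with no column coordinate would give equal rows. Hence the atoms define a factorization, and every other factorization groups them. We find them by testing the at most $mn$ sets of coordinates. ∎

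*Proof of part 2.* Let $A$ have columns $A_1=(\frac13,\frac23)^{\mathsf T}$ and $A_2=(\frac23,\frac13)^{\mathsf T}$. Put

$$f_1=1+x,\quad f_2=1+x+x^2,\qquad g_1=1,\quad g_2=1-x+x^2.$$

All products $f_ig_j$ have non-negative coefficients, since $f_1g_2=1+x^3$ and $f_2g_2=1+x^2+x^4$.

To *subdivide* a column $v$ by such a polynomial $F$, replace it with one column $2^sv/F(2)$ for each monomial $x^s$ of $F$, counted with multiplicity. Obtain $P$ from $A\otimes A\otimes A$ by subdividing column $(i,j,k)$ by $f_ig_jf_k$. It has $5\cdot2\cdot5=50$ columns.

Then $P=H\otimes K$, where $H$ subdivides $A\otimes A$ by the $f_ig_j$ and $K$ subdivides $A$ by the $f_k$. Grouping $g_j$ with $f_k$ instead gives the second factorization. By symmetry it remains to show that $H$ does not factor.

Suppose $H=H_1\otimes H_2$. Merging proportional columns commutes with $\otimes$, so it yields a factorization of $A\otimes A$. By part 1 this is the evident one, up to order. Hence class $(i,j)$ of proportional columns of $H$ is $U_i\otimes V_j$, where the $U_i$ and $V_j$ are the classes of $H_1$ and $H_2$.

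From $|U_1||V_j|=2$ and $|U_2||V_j|=3$ we get $|V_j|=1$. The two columns of class $(1,1)$ must then stand in the same ratio as those of class $(1,2)$. But these ratios are 2 and 8. ∎

*Proof of part 3.* Take two graphs $G,G'$ with equally many vertices. Add the same positive number of universal vertices to each, so that the vertex count becomes a prime $p\ge3$. Both graphs are now connected, and whether they are isomorphic has not changed.

Let $P_G$ have one row for each vertex, uniform on the incident edges. The block-diagonal table $P=P_G\oplus P_{G'}$ is reduced and has two components. If $G\cong G'$, it equals $I_2\otimes P_G$ after relabelling.

Conversely, a factorization with $t\ge2$ has two factors, with $2$ and $p$ rows. Every column of $P$ has exactly two positive entries, so in one factor every column has exactly one. That factor is reduced, and so it is an identity matrix up to relabelling. It cannot be $I_p$, which would give at least three components. Thus $P$ consists of two copies of one connected table, and $G\cong G'$. ∎

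### References

- D. Basu (1959). The family of ancillary statistics. *Sankhyā* 21.
- J. Brunner et al., MIT Hardness Group (2026). ETH is dead, long live SH. arXiv:2611.02650.
- L. Calderoni, L. Margara, M. Marzolla (2021). Direct product primality testing of graphs is GI-hard. *Theoret. Comput. Sci.*
- K. Chalupka, P. Perona, F. Eberhardt (2016). Multi-level cause-effect systems. *AISTATS*. arXiv:1512.07942.
- M. Cygan et al. (2017). Tight lower bounds on graph embedding problems. *J. ACM* 64.
- J. Feigenbaum, J. Hershberger, A. Schäffer (1985). A polynomial time algorithm for finding the prime factors of Cartesian-product graphs. *Discrete Appl. Math.* 12.
- J. Feigenbaum, A. Schäffer (1992). Finding the prime factors of strong direct product graphs in polynomial time. *Discrete Math.* 109.
- R. Hammack, W. Imrich, S. Klavžar (2011). *Handbook of Product Graphs*, 2nd ed. CRC Press.
- A. Jansma, E. Hoel (2025). Engineering emergence. arXiv:2510.02649.
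- S. Kiefer, Q. Tang (2021). Approximate bisimulation minimisation. *FSTTCS*.
- D. Lokshtanov, D. Marx, S. Saurabh (2018). Slightly superexponential parameterized problems. *SIAM J. Comput.* 47.
- F. Madaleno, F. Pereira, A. Markham (2026). Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163.
- H. Molter (2026). Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.
- T. Nakayama, J. Hashimoto (1950). On a problem of G. Birkhoff. *Proc. AMS* 1.
- L. Rónyai, L. Babai, M. Ganapathy (2001). On the number of zero-patterns of a sequence of polynomials. *J. AMS* 14.
- T. Schaefer (1978). The complexity of satisfiability problems. *STOC*.
- R. Schuler (2005). An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms* 54.
- S. Shimozono, S. Miyano (1995). Complexity of finding alphabet indexing. *IEICE Trans. Inf. Syst.*
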